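# Root-n Inference for Treatment-Assigned-At-Visit Interventions under Finite-State Hidden Confounding, Using Registrations with Delayed Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time estimators of the risk under a treatment regime usually assume that all confounders are recorded. We study this risk when an unrecorded process with finitely many states affects treatment decisions, visit times, covariates, censoring and the outcome. The hidden process is Markov given the recorded history. All rates are unknown bounded functions of time and of that history, and the rates of recorded events are bounded away from zero. We require one type of registration, observed from before baseline until after the time horizon, whose intensity increases with the hidden state by a fixed margin and which has no effect during some positive delay. After the delay it may affect everything.

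If baseline treatment is unconfounded, we construct a one-step estimator that is root-$n$ consistent and gives uniformly valid confidence intervals, provided the *observed* law can be estimated at Hellinger rate $n^{-\beta}$ with $\beta>1/4$. If the baseline decision is also confounded, no estimator has worst-case error of smaller order than $n^{-1/3}$, and this rate is attained when $\beta>1/3$. In this model, hidden confounding of an unbounded number of randomly timed decisions costs less than hidden confounding of one scheduled decision.

**Keywords** continuous-time causal inference · unmeasured confounding · hidden Markov model · one-step estimator · minimax rate

## 1 Introduction

Health registers make it possible to emulate trials of sustained treatment, but they rarely record why a treatment was stopped. A patient's unrecorded condition can influence when the patient sees a doctor, what the doctor decides, whether the patient leaves the study, and survival. The per-protocol analysis of a randomized trial faces the same difficulty.

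Rytgaard et al. (2022) studied interventions that control the decision at each visit and leave the visit process alone. Ohlendorff, Munch & Gerds (n.d.), whose work is our starting point, estimate the resulting risk by regressing backwards over the event number and debiasing in one step. The causal interpretation of such parameters is developed by Røysland (2011), Ryalen et al. (2026) and Ohlendorff et al. (2026). It rests on decisions being unconfounded given the recorded history. The usual reason for keeping exact event times is to avoid discretization bias. We show that exact times can also support root-$n$ inference when this unconfoundedness fails.

We add a hidden finite-state Markov process that may influence every recorded mechanism and be influenced by the whole recorded past. Rates are bounded, and recorded intensities are bounded below. One type of registration, called a *reading*, must occur at separated, ordered rates in the different hidden states and must act only after a positive delay. We prove two main results.

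1. If baseline treatment is unconfounded, the causal risk equals a functional of the observed density that has a square-integrable influence function and a second-order remainder. A preliminary estimate of the observed law with Hellinger rate $n^{-\beta}$, $\beta>1/4$, then gives root-$n$ inference. No hidden Markov model has to be fitted.
2. If the hidden state also affects the decision at time zero, the optimal worst-case rate is $n^{-1/3}$, given a preliminary rate with $\beta>1/3$.

The first result is not a routine consequence of identification. The hidden state moves between readings, at rates that need not be continuous in time. A reading is guaranteed to reflect the state behind a decision only if the two coincide, which has probability zero. One might therefore expect an ill-posed problem, and at a fixed decision time it is one. The random timing of visits removes the ill-posedness.

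The closest causal literature is proximal inference (Kuroki & Pearl (2014); Miao et al. (2018)). Its longitudinal versions give root-$n$ estimators in discrete time, using two kinds of proxies, exclusion restrictions, and completeness or bridge-function conditions (Ying et al. (2023); Bennett & Kallus (2024)). We use one stream of events with only a temporary exclusion restriction, and we derive the required rank conditions. Hidden Markov models are used for causal questions by Helske (2025) and, with an instrument, by Wang et al. (2026). Zhu & Zhou (2026) also address unmeasured confounding of continuous-time treatments.

Our algebraic step, diagonalizing a ratio of matrices built from past, present and future observations, is classical (Chang (1996); Hu & Shum (2012); Anandkumar et al. (2012)). Identification from powers of distinct rates is familiar from finite mixtures (Teicher (1963)), and Rydén (1996) treats homogeneous Markov-modulated Poisson processes. Moss & Rousseau (2024) obtain root-$n$ inference for a constant transition matrix with nonparametric emissions. We know of no earlier root-$n$ theory for hidden confounding in continuous time with all rates nonparametric and history dependent, nor of the separation between the two rates above.

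Section 2 describes the model and Section 3 the estimand. Section 4 expresses the estimand through the observed density, and Section 5 gives the root-$n$ theory. Section 6 treats confounding at baseline. Proofs are in the appendices.

## 2 Setting and Notation

A patient is observed on $[-\tau_0,\tau_{\mathrm{end}}]$, where $\tau_0>0$, and the time horizon is $\tau\in(0,\tau_{\mathrm{end}})$. A covariate $L_0$ in a finite set $\mathcal L$ is recorded at $-\tau_0$. Baseline treatment $A(0)\in\{0,1\}$ is assigned at time zero. All other data are events with marks in a finite set $\mathcal X$:

- $(a,l,j)$: a visit with covariate value $l\in\mathcal L$ and treatment decision $j\in\{0,1\}$;
- $(\ell,l)$: a covariate measurement without a decision;
- $y,d,c$: the event of interest, the competing event and censoring, all terminal;
- $r$: a reading.

Only readings occur before time zero. There is no bound on the number of events.

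Let $H_t$ be the recorded history up to time $t$. We observe $n$ independent copies of $O=H_{\tau_{\mathrm{end}}}$. For a history $h$, let $|h|$ be its number of events and $h+\xi$ the history with the events $\xi$ added. For a history before time zero, $h\oplus1$ appends $A(0)=1$. A non-terminal history is also regarded as a history at later times, with no further events.

Let $\nu_t$ be the measure on histories up to $t$ given by counting measure on the discrete components and Lebesgue measure on the ordered event times. The subscript $0-$ excludes the baseline decision. With $\nu=\nu_{\tau_{\mathrm{end}}}$,

$$\int R^{|\omega|}\,\nu(d\omega)<\infty\qquad\text{for every }R\ge1.\tag{2.1}$$

For a function $f$ of complete paths, $f_t(h)$ denotes its integral over all continuations of $h$ after $t$. If $h$ is terminal, this is $f(h)$. When $f$ is the density of $O$, $f_t$ is the density of $H_t$.

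The hidden process $U(t)\in\{1,\dots,m\}$ has no jumps in common with the recorded process. The joint law is specified by a parameter $\theta$ with the following components:

- row vectors $\mu(l)$ with entries $P(L_0=l,\,U(-\tau_0)=u)$;
- the generator $Q(t,h)$ of $U$ given $H_{t-}=h$;
- diagonal matrices $D^x(t,h)$, whose $u$th entry is the intensity of mark $x$ given $U(t-)=u$ and $H_{t-}=h$;
- diagonal matrices $\Pi^j(h)$, whose $u$th entry is $P(A(0)=j\mid U(0)=u,H_{0-}=h)$.

These are measurable functions. They remain the conditional rates and probabilities when the past of $U$ is added to the conditioning. Fix known constants $M\ge2$ and $\delta>0$.

**Assumption 1 (Bounds).** The entries of $\mu$, and the diagonal entries of $\Pi^j$, of $D^r$ and, for $t>0$, of every $D^x$, lie in $[1/M,M]$. The off-diagonal entries of $Q$ lie in $[0,M]$.

**Assumption 2 (Separation).** The diagonal entries $z_1,\dots,z_m$ of $D^r(t,h)$ satisfy $z_{u+1}-z_u\ge1/M$ for all $(t,h)$.

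**Assumption 3 (Delay).** The matrices $Q(t,h)$ and $D^x(t,h)$ do not depend on the readings in $(t-\delta,t)$. The matrices $\Pi^j(h)$ do not depend on the readings in $(-\delta,0)$.

Let $\Theta$ be the set of parameters satisfying these assumptions. Let $\Theta_0\subset\Theta$ consist of those with $\Pi^1(h)=\pi_0(h)I$ for a scalar function $\pi_0$. Thus baseline treatment is unconfounded in $\Theta_0$, as it is in a randomized trial, while all later decisions and censoring may be confounded. We treat $m$ as known until Remark 2.

A reading could be a contact recorded in another register and reported to the prescriber later. Assumption 3 also rules out an immediate effect of one reading on the next. Some such restriction is unavoidable. With $\delta=0$, the intensities of $O$ in its own filtration would define a one-state model with the same observed law.

Let $S_{s,t}(h)$ be the substochastic matrix solving

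$$\partial_tS_{s,t}(h)=S_{s,t}(h)\Big(Q(t,h)-\sum_xD^x(t,h)\Big),\qquad S_{s,s}=I.$$

For a history with events $(t_i,x_i)_{i\le k}$, put

$$\alpha_t(h)=\mu(L_0)\,S_{-\tau_0,t_1}D^{x_1}S_{t_1,t_2}\cdots D^{x_k}S_{t_k,t}.\tag{2.2}$$

Each matrix is evaluated at the history preceding it, $\Pi^{A(0)}$ is inserted at time zero, and the product stops at a terminal event. Summing the point process likelihood (Andersen et al. (1993), Section II.7) over hidden paths shows that $O$ has density $p_\theta=\alpha_{\tau_{\mathrm{end}}}\mathbf 1$. For this version, $(p_\theta)_t(h)=\alpha_t(h)\mathbf 1$ for every $h$.

Matrix norms are maximal absolute row sums. The letter $C$ denotes constants that may change between lines and depend only on the fixed constants of the problem. We have

$$\|S_{s,t}-I\|\le C(t-s),\qquad C^{-|h|-1}\le\alpha_t(h)_u\le C^{|h|+1},\tag{2.3}$$

where the lower bound comes from the hidden path that stays at $u$. Telescoping (2.2) gives

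$$|p_\theta(\omega)-p_{\theta'}(\omega)|\le C^{|\omega|+1}\|\theta-\theta'\|_\infty.\tag{2.4}$$

Fix $K$ so large that every $p_\theta$ lies in

$$\mathcal D=\{f:\ f\text{ is a probability density and }f(\omega)\le K^{|\omega|+1}\}.$$

The Hellinger distance is given by $d_H(f,p)^2=\int(\sqrt f-\sqrt p)^2d\nu$.

## 3 Estimand of interest and series representation

The regime $g$ sets $A(0)=1$ and prevents censoring. At a visit it assigns treatment $j$ with a known probability $\pi^*(j\mid l,t,h)$, so it may be static, dynamic or stochastic. All other mechanisms, including $Q$ and the total visit intensity, are unchanged as functions of the past. The estimand $\Psi^g_\tau(\theta)$ is the resulting probability of a $y$-event by time $\tau$.

This is the at-visit parameter that would be obtained if $U$ were a recorded covariate. Its causal interpretation requires that the unchanged mechanisms be invariant under the intervention.

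Define

$$\tilde D^{(a,l,j)}=\pi^*(j\mid l,\cdot)\big(D^{(a,l,0)}+D^{(a,l,1)}\big),$$

and $\tilde D^x=D^x$ for all other marks, including $c$.

A *word after $t_0$* is a sequence $(t_i,x_i)_{i=1}^k$ with $t_0<t_1<\dots<t_k\le\tau$, $x_k=y$, and $x_i\notin\{y,d\}$ for $i<k$. Given an initial history $h^1$, put $h^{i+1}=h^i+(t_i,x_i)$, except that $h^{i+1}=h^i$ if $x_i=c$. Integration over words means summation over $k$ and the marks, and Lebesgue integration over the times.

Let $V(t_0,h^1)$ be the column vector of interventional risks given the history $h^1$ and each hidden state at time $t_0\ge0$. Preventing censoring adds $D^c$ to the coefficient in the equation for $S$. The Duhamel series for this perturbation has nonnegative terms and gives

$$V(t_0,h^1)=\int_{\text{words after }t_0}\ \prod_{i=1}^k\Big\{S_{t_{i-1},t_i}(h^i)\,\tilde D^{x_i}(t_i,h^i)\Big\}\mathbf 1,\tag{3.1}$$

$$\Psi^g_\tau(\theta)=\int\alpha_{0-}(h)\,V(0,h\oplus1)\,\nu_{0-}(dh).\tag{3.2}$$

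Let $w$ consist of a history $h$ before time zero and a word after zero, with $h^1=h\oplus1$. Put $|w|=|h|+k$ and let $\rho$ be the corresponding measure. For $\theta\in\Theta_0$ we have $\alpha_{0-}(h)S_{0,t_1}(h^1)=\alpha_{t_1}(h^1)/\pi_0(h)$. Hence

$$\Psi^g_\tau(\theta)=\int\frac{\alpha_{t_1}(h^1)}{\pi_0(h)}\,\tilde D^{x_1}(t_1,h^1)\prod_{i=2}^k\Big\{S_{t_{i-1},t_i}(h^i)\,\tilde D^{x_i}(t_i,h^i)\Big\}\mathbf 1\ \rho(dw).\tag{3.3}$$

Equation (3.3) refers to the hidden state only at times that are integrated over. Equation (3.2) also refers to it at time zero. This difference accounts for the two rates.

## 4 Adjusting for the hidden process

We recover the factors in (3.3) by evaluating the observed density at histories with extra readings. Fix a small constant

$$\varepsilon\le\tfrac14\min(1,\delta,\tau_0,\tau,\tau_{\mathrm{end}}-\tau).$$

Let $0<s\le t\le\min(\tau,s+\delta/2)$, and let $h$ be a non-terminal history with all events before $s$. Write $h^x=h+(s,x)$, with $h^\emptyset=h$ and $D^\emptyset=I$.

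Let $\xi_i$ consist of $i$ readings at independent uniform times in $(s-\varepsilon^{|h|+1},s)$. Independently, let $\zeta_j$ consist of $j$ readings at independent uniform times in $(t,t+\varepsilon)$. For a function $f$ and $0\le i,j<m$, define the *probe averages*

$$\gamma^x(s,h)_i=\mathbb E\,f_s(h^x+\xi_i),\qquad \Gamma^x(s,t,h)_{ij}=\mathbb E\,f_{t+\varepsilon}(h^x+\xi_i+\zeta_j).\tag{4.1}$$

In $\Gamma^x$, the mark $x$ is non-terminal or $\emptyset$. For Section 6 we also allow $s=t\in(-\varepsilon,0)$ with $x\in\{\emptyset,r\}$. In that case $A(0)=1$ is appended to the history in $\Gamma^x$.

**Lemma 1.** If $\varepsilon$ is small enough, then for every $\theta\in\Theta$ there are invertible matrices $B(t,h)$ and $F(t,h)$ such that, at $f=p_\theta$,

$$\begin{aligned}\gamma^x(s,h)&=B(s,h)D^x(s,h)\mathbf 1,\\ \Gamma^x(s,t,h)&=B(s,h)D^x(s,h)S_{s,t}(h^x)F(t,h^x).\end{aligned}\tag{4.2}$$

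These matrices and their inverses have norm at most $C^{|h|+1}$. The first row of $B(t,h)$ is $\alpha_t(h)$, and $F(t,h+(t,r))=F(t,h)$.

*Proof:* See Section A.1. □

It follows that $\Gamma^r(t,t,h)\Gamma^\emptyset(t,t,h)^{-1}=BD^rB^{-1}$. Its eigenvalues are distinct by Assumption 2.

**Algorithm 1 (Reconstruction).**

*Input:* a density $f\in\mathcal D$. *Output:* a number $\Phi(f)$.

1. At $(t,h)$, let $\mathsf P_1,\dots,\mathsf P_m$ be the spectral projectors of $\Gamma^r(t,t,h)\Gamma^\emptyset(t,t,h)^{-1}$, ordered by increasing eigenvalue. Let $B(t,h)$ have columns $\mathsf P_u\gamma^\emptyset(t,h)$, and put $F(t,h)=B(t,h)^{-1}\Gamma^\emptyset(t,t,h)$.

2. Compute the four types of factor
$$\begin{aligned}\alpha_t(h)&=\text{first row of }B(t,h),\\ D^x(t,h)&=\operatorname{diag}\{B(t,h)^{-1}\gamma^x(t,h)\},\\ S_{s,t}(h^x)&=\{B(s,h)D^x(s,h)\}^{-1}\Gamma^x(s,t,h)F(t,h^x)^{-1},\\ 1/\pi_0(h)&=f_{0-}(h)/f_0(h\oplus1).\end{aligned}$$
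Multiply each by the smooth cutoff of Lemma 2 in Section A.2. The cutoff equals one when $f=p_\theta$ and vanishes wherever the formula is undefined.

3. Split each interval $[t_{i-1},t_i]$, $i\ge2$, into $J=\lceil2\tau/\delta\rceil$ equal pieces, and compute $S_{t_{i-1},t_i}(h^i)$ as the product over these pieces. For the first piece use $(h,x)=(h^{i-1},x_{i-1})$ if $x_{i-1}\ne c$. In all other cases use $(h,x)=(h^i,\emptyset)$.

4. Insert the factors into (3.3) and return the integral.

**Theorem 1 (Observed-data representation).** The functional $\Phi$ is well defined on $\mathcal D$ and does not depend on the version of the density. For every $\theta\in\Theta_0$,

$$\Phi(p_\theta)=\Psi^g_\tau(\theta).$$

*Proof:* See Section A.2. □

## 5 Inference

Let $v_w(f)$ list the probe averages used by the factors of the integrand at $w$, together with $f_{0-}(h)$ and $f_0(h\oplus1)$. An average used by several factors is listed once for each. The vector $v_w(f)$ is linear in $f$, and

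$$\Phi(f)=\int I_w(v_w(f))\,\rho(dw)$$

for known smooth functions $I_w$. Define $\tilde\varphi_f$ by requiring, for all bounded measurable $b$,

$$\int\tilde\varphi_f\,b\,d\nu=\int\nabla I_w(v_w(f))\cdot v_w(b)\,\rho(dw),\tag{5.1}$$

and put $\varphi_f=\tilde\varphi_f-\int\tilde\varphi_ff\,d\nu$. The next theorem shows that this function exists and is an influence function.

**Theorem 2 (Second-order expansion).** For every $f\in\mathcal D$, the function $\varphi_f$ exists and satisfies $|\varphi_f(\omega)|\le C^{|\omega|+1}$. For all $f,p\in\mathcal D$ and $\kappa\in(0,1)$,

$$\Big|\Phi(p)-\Phi(f)-\int\varphi_f\,p\,d\nu\Big|\le\int C^{|\omega|+1}(p-f)^2d\nu\le C_\kappa\,d_H(f,p)^{2-\kappa},\tag{5.2}$$

$$\int(\varphi_f-\varphi_p)^2\,p\,d\nu\le C\,d_H(f,p)^{1/2}.\tag{5.3}$$

*Proof:* See Section B.1. □

The remainder involves only observed densities. In particular, the hidden generator $Q$ need not be estimated at any rate, and $f$ need not come from a hidden Markov model.

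**Algorithm 2 (One-step estimator).**

*Input:* $O_1,\dots,O_n$ and an estimator of the observed density with values in $\mathcal D$.

*Output:* an estimate of the risk and of its asymptotic variance.

1. Split the sample into halves. Let $\hat p_{(i)}$ be the density estimated from the half that does not contain $O_i$.
2. Return
$$\hat\Psi_n=\frac1n\sum_{i=1}^n\big\{\Phi(\hat p_{(i)})+\varphi_{\hat p_{(i)}}(O_i)\big\},\qquad \hat\sigma_n^2=\frac1n\sum_{i=1}^n\varphi_{\hat p_{(i)}}(O_i)^2.$$

This is the usual cross-fitted construction (Bickel et al. (1993); Chernozhukov et al. (2018)). The preliminary density can be built from any bounded estimates of the recorded intensities and baseline probabilities. For sets $\Theta_n\subset\Theta$, our condition on each half-sample estimate is

$$\sup_{\theta\in\Theta_n}\mathbb E_\theta\,d_H(\hat p,p_\theta)^2=O(n^{-2\beta}).\tag{5.4}$$

**Theorem 3 (Root-$n$ inference).** Let $\Theta_n\subset\Theta_0$, and suppose that (5.4) holds with $\beta>1/4$. Then

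$$\sup_{\theta\in\Theta_n}\mathbb E_\theta\Big|\hat\Psi_n-\Psi^g_\tau(\theta)-\frac1n\sum_{i=1}^n\varphi_{p_\theta}(O_i)\Big|=o(n^{-1/2}).$$

The variance $\sigma_\theta^2$ of $\varphi_{p_\theta}(O)$ is bounded away from zero and infinity on $\Theta_0$. Moreover, $\sqrt n\{\hat\Psi_n-\Psi^g_\tau(\theta)\}/\hat\sigma_n$ converges to the standard normal distribution, uniformly over $\Theta_n$.

*Proof:* See Section C.1. □

**Remark 1 (Classes satisfying the rate condition).** Suppose that the entries of $Q$, $D^x$ and $\Pi^1$ are functions of a known summary of $(t,h)$ in $[0,1]^q$, and lie in a fixed Hölder ball of smoothness $b$. The sup-norm entropy at radius $u$ is $O(u^{-q/b})$ (van der Vaart & Wellner (1996), Theorem 2.7.1). By (2.3) and (2.4), the Hellinger entropy has the same bound.

A class with Hellinger entropy $O(u^{-a})$ has an estimator, with values in a net of the class, whose squared Hellinger risk is $O(n^{-2/(2+a)})$ (Birgé (1983)). Thus (5.4) holds with $\beta=b/(2b+q)$, and Theorem 3 applies when $b>q/2$.

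**Remark 2 (Unknown number of states).** Assumptions 1 and 2 imply $m\le M^2$. Choose $\varepsilon$ to suit all such $m$. Form $\Gamma^\emptyset(\tau,\tau,h)$ for a history without events, using indices $0\le i,j<M^2$. By the proof of Lemma 1, this matrix has rank $m$, and its $m$th singular value is bounded below. Replacing $p_\theta$ by $\hat p$ changes it by at most $C\int|\hat p-p_\theta|d\nu$.

The number of estimated singular values above $1/\log n$ therefore equals $m$ with probability tending to one uniformly. The confidence intervals remain valid with this choice.

## 6 Confounding at baseline

In the larger model $\Theta$, we must use (3.2), which involves the hidden state at a fixed time. For $0<\eta\le\varepsilon$, consider instead

$$\Psi_\eta(\theta)=\frac1{\eta^2}\int_{-\eta}^0\int_0^\eta\int\alpha_s(h)\,V(t_0,h\oplus1)\,\nu_s(dh)\,dt_0\,ds.\tag{6.1}$$

Expand $V$ by (3.1) and reconstruct the factors as in Algorithm 1, using $x=\emptyset$ on all $J$ pieces of $[t_0,t_1]$. This defines a functional $\Phi_\eta$ on $\mathcal D$. Let $\hat\Psi_{n,\eta}$ be the result of applying (5.1) and Algorithm 2 to $\Phi_\eta$.

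**Theorem 4 (A confounded scheduled decision).**

(a) Let $\Theta_n\subset\Theta$, and suppose that (5.4) holds with $\beta>1/3$. With $\eta=n^{-1/3}$,

$$\sup_{\theta\in\Theta_n}\mathbb E_\theta\big|\hat\Psi_{n,\eta}-\Psi^g_\tau(\theta)\big|=O(n^{-1/3}).$$

(b) Let $m\ge2$ and $M\ge\max(4,m|\mathcal L|)$. There is $c_0>0$ such that, for all large $n$, some $\theta',\theta''\in\Theta$ satisfy $d_H(p_{\theta'},p_{\theta''})\le n^{-1/2}$ and

$$\inf_{\hat\Psi}\ \max_{\theta\in\{\theta',\theta''\}}\mathbb E_\theta\big|\hat\Psi-\Psi^g_\tau(\theta)\big|\ge c_0\,n^{-1/3}.$$

The infimum is over all estimators based on $n$ observations.

*Proof:* See Sections D.1 and D.2. □

The two-point sets in (b) satisfy (5.4) with $\beta=1/2$, by taking $\hat p=p_{\theta'}$. The slower rate is therefore not caused by difficulty in estimating the observed law.

The lower bound moves some patients between hidden states just before time zero and cancels the visible effect just after it. The construction is unavailable at a random visit, because the hidden generator cannot anticipate the visit.

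## 7 Discussion

Under Assumptions 1–3, with unconfounded baseline treatment and a sufficiently accurate preliminary estimate, hidden confounding of visit decisions and censoring is compatible with ordinary Wald inference. This covers per-protocol risks in randomized trials, and observational studies in which only the initial decision is well explained by recorded data.

The assumptions are substantive. The hidden confounder must have finitely many states and be Markov given the record. Readings must separate these states and must not cluster or inhibit one another at short lags for other reasons. Our constants grow quickly with the number of states and with the rates. We have not studied finite-sample performance or the numerical evaluation of $\Phi$.

The model restricts the observed law, so it has many influence functions. We do not claim that ours is efficient or doubly robust. Another open question concerns decisions made a fixed time after a random visit, as in Ryalen et al. (2026). Such decisions can be anticipated, so Theorem 4 suggests a slower rate, but we have not proved one.

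## Bibliography

Anandkumar, A., Hsu, D., & Kakade, S. M. (2012). A method of moments for mixture models and hidden Markov models. *Proceedings of the 25th Conference on Learning Theory*.

Andersen, P. K., Borgan, Ø., Gill, R. D., & Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Bennett, A., & Kallus, N. (2024). Proximal reinforcement learning: Efficient off-policy evaluation in partially observed Markov decision processes. *Operations Research*, 72, 1071–1086.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., & Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65, 181–237.

Chang, J. T. (1996). Full reconstruction of Markov models on evolutionary trees: Identifiability and consistency. *Mathematical Biosciences*, 137, 51–73.

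Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., & Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21, C1–C68.

Helske, J. (2025). Feedback-augmented non-homogeneous hidden Markov models for longitudinal causal inference. arXiv:2503.16014.

Hu, Y., & Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics*, 171, 32–44.

Kuroki, M., & Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*, 101, 423–437.

Miao, W., Geng, Z., & Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105, 987–993.

Moss, D., & Rousseau, J. (2024). Efficient Bayesian estimation and use of cut posterior in semiparametric hidden Markov models. *Electronic Journal of Statistics*, 18.

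Ohlendorff, J. S., Munch, A., & Gerds, T. A. (n.d.). Sequential regressions for efficient continuous-time causal inference with treatment-assigned-at-visit interventions. Manuscript, University of Copenhagen.

Ohlendorff, J. S., Røysland, K., Munch, A., & Gerds, T. A. (2026). Identification of causal effects under treatment-assigned-at-visit interventions in continuous time. arXiv:2612.07370.

Ryalen, P. C., Stensrud, M. J., & Røysland, K. (2026). On causal inference with marked point process data. arXiv:2604.12977.

Rydén, T. (1996). On identifiability and order of continuous-time aggregated Markov chains, Markov-modulated Poisson processes, and phase-type distributions. *Journal of Applied Probability*, 33, 640–653.

Rytgaard, H. C., Gerds, T. A., & van der Laan, M. J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. *The Annals of Statistics*, 50, 2469–2491.

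Røysland, K. (2011). A martingale approach to continuous-time marginal structural models. *Bernoulli*, 17, 895–915.

Teicher, H. (1963). Identifiability of finite mixtures. *The Annals of Mathematical Statistics*, 34, 1265–1269.

van der Vaart, A. W., & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, R., Chan, K. C. G., & Gao, F. (2026). Principal treatment effects with time-varying nonadherence: Instrumented hidden Markov models for survival outcomes. arXiv:2612.00904.

Ying, A., Miao, W., Shi, X., & Tchetgen Tchetgen, E. J. (2023). Proximal causal inference for complex longitudinal studies. *Journal of the Royal Statistical Society, Series B*, 85, 684–704.

Zhu, H., & Zhou, Y. (2026). Estimating causal effects of continuous-time dynamic treatments with unmeasured confounders. arXiv:2604.00544.

## APPENDIX A

### A.1 Proof of Lemma 1

Let row $i$ of $B(s,h)$ be $\mathbb E\,\alpha_s(h+\xi_i)$. Its first row, with $i=0$, is $\alpha_s(h)$.

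To define $F(t,h)_{uj}$, condition on $U(t)=u$ and $H_t=h$. Take the density of the continuation on $(t,t+\varepsilon]$ consisting exactly of $\zeta_j$, together with $A(0)=1$ if $t<0$. Then average over $\zeta_j$.

The interval $(s-\varepsilon^{|h|+1},t+\varepsilon]$ has length at most $\delta$. By Assumption 3, inserting a reading in it adds a factor $D^r$ to (2.2) and changes no rate or baseline probability in the interval. Splitting the product at $s$ and $t$, and using independence of $\xi_i$ and $\zeta_j$, proves (4.2). The same observation gives $F(t,h+(t,r))=F(t,h)$.

Put $k=|h|$. The upper bounds on the norms follow as in (2.3). For the inverses, let $\mathcal V(z)$ be the Vandermonde matrix with entries $z_u^j$, for $1\le u\le m$ and $0\le j<m$.

In each probe window, replace all matrices $S$ by $I$. Their intervals have total length equal to that of the window, so the error is controlled by (2.3) and telescoping. The remaining matrices are diagonal and commute. Averaging over the independent reading times gives

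$$B(s,h)=\mathcal V(\bar z^-)^{\mathsf T}\operatorname{diag}(\alpha_s(h))+O(C^{k+1}\varepsilon^{k+1}),$$

$$F(t,h)=\Pi\,\mathcal V(\bar z^+)+O(\varepsilon).$$

Here $\bar z^\pm$ are the averages of $z$ over the respective windows. Also, $\Pi=\Pi^1(h)$ if $t<0$, and $\Pi=I$ otherwise. The constants do not depend on $\varepsilon$.

The averages $\bar z^\pm$ inherit Assumption 2, so both Vandermonde matrices have bounded inverses. By (2.3), the two leading terms have inverses of norm at most $C^{k+1}$ and $C$, respectively. Choose $\varepsilon$ so that each error, multiplied by the corresponding inverse norm, is at most $1/2$ for all $k\ge0$. The Neumann series gives the stated bounds. □

### A.2 Proof of Theorem 1

At $f=p_\theta$, the spectral projectors in step 1 are $\mathsf P_u=Be_ue_u^{\mathsf T}B^{-1}$. Since $\gamma^\emptyset=B\mathbf 1$, we have $\mathsf P_u\gamma^\emptyset=Be_u$. By (4.2), steps 1–3 therefore return the true factors. It remains to construct the cutoffs and control the integral.

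Fix one type of factor in step 2, and fix $k=|h|$. Its formula is a function $\chi(v)$ of a bounded number of coordinates of $v_w(f)$. Let $\mathcal K_k$ be the set of values of these coordinates at $f=p_\theta$, as $\theta\in\Theta$, the times and the history vary.

**Lemma 2 (Smooth extension).** There is a smooth cutoff $\psi_k$, equal to one on $\mathcal K_k$, such that $\psi_k\chi$, extended by zero, is smooth everywhere. Its first and second partial derivatives are bounded by $C^{k+1}$. Its norm is bounded by $C^{k+1}$ for the factor $\alpha$, and by $C$ for the other factors.

*Proof.* At a point of $\mathcal K_k$, all quantities in the formula, including the required inverses, have norm at most $C^{k+1}$. This follows from Lemma 1, Assumption 1 and (2.3).

For $T=BD^rB^{-1}$, the resolvent has norm at most $C^{k+1}$ on the disjoint circles $|\lambda-z_u|=1/(3M)$. The projectors are

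$$\mathsf P_u=\frac1{2\pi\mathrm i}\oint_{|\lambda-z_u|=1/(3M)}(\lambda I-T)^{-1}d\lambda.$$

By the Neumann series, $\chi$ extends holomorphically to a complex ball of radius $C^{-k-1}$ about the point, and is bounded there by $C^{k+1}$. Each circle continues to enclose exactly one eigenvalue. For real arguments these eigenvalues are real and keep their order, so the extensions from different points agree.

Cauchy's estimates bound the first two derivatives by $C^{k+1}$ on a smaller ball. Reduce its radius to $r_k=C^{-k-1}$, so that $\chi$ varies by at most one on it. The true factors other than $\alpha$ are bounded by $C$, and hence so are their values on these balls.

Let $\psi_k$ be the indicator of the $r_k/2$-neighbourhood of $\mathcal K_k$, convolved with a mollifier of radius $r_k/4$. Its derivatives of order $j\le2$ are at most $Cr_k^{-j}$. The product rule proves the lemma. □

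The integrand $I_w$ is a product of at most $C|w|$ factors, only one of which is of type $\alpha$. Each $\tilde D^x$ is a known bounded linear combination of at most two matrices $D^x$. A second partial derivative affects at most two factors. Consequently,

$$I_w\text{ and its partial derivatives of orders one and two are bounded by }C^{|w|}.\tag{A.1}$$

The next lemma is the reason root-$n$ estimation is possible. A single probe average can be singular with respect to $\nu$, but the singularities disappear on integrating over $w$.

**Lemma 3 (Domination).** For every $R\ge1$ there is $C_R$ such that, for all measurable $f\ge0$,

$$\int R^{|w|}\|v_w(f)\|_1\,\rho(dw)\le\int C_R^{|\omega|+1}f(\omega)\,\nu(d\omega).\tag{A.2}$$

Each coordinate of $v_w$ is integration against a positive measure of mass at most $C$.

*Proof.* The last assertion follows from (4.1), because the set of continuations has bounded measure.

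For (A.2), regard a path as a finite set of marked times. Extend $\nu$ to all such sets, and put $f=0$ on inadmissible ones. There are finitely many values of $(L_0,A(0))$, so we may sum $f$ over them and suppress them. Define

$$\bar f(h)=\int f(h+\omega')\,\nu(d\omega').$$

Splitting a set of events into a subset and its complement gives

$$\int R^{|h|}\bar f(h)\,\nu(dh)=\int\sum_{h\subset\omega}R^{|h|}f(\omega)\,\nu(d\omega)=\int(1+R)^{|\omega|}f\,d\nu.\tag{A.3}$$

Every coordinate of $v_w(f)$ can be assigned to an index $i\le k$, with boundedly many coordinates per index, so that it has the form

$$\mathbb E\,f_{t'}(h^i+e+\xi+\zeta).$$

Here $\xi$ and $\zeta$ are probes, possibly empty. The set $e$ is empty or consists of one event at a node

$$t_{i-1}+\frac qJ(t_i-t_{i-1}),\qquad1\le q\le J,\quad t_0=0.\tag{A.4}$$

To check this for the first piece of an interval, recall step 3. Its coordinates at time $t_{i-1}$ use the history $h^{i-1}$, so they belong to index $i-1$ with $q=J$. In particular, $e$ is never placed at the time of an event of $h^i$.

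The ordered probe times have joint density at most $C^{|h^i|+1}$. The two probe sets and the continuation after $t'$ occupy disjoint time intervals. The coordinate is therefore at most

$$C^{|h^i|+1}\bar f(h^i+e),$$

a bound that no longer depends on $t'$ or on the probe windows.

A pair $(w,i)$ is determined by $h^i$, the earlier letters of the word with mark $c$, the letter $(t_i,x_i)$, and the later letters. Integrate in the following order.

1. The later letters, with their weights $R$, contribute at most $e^{R\tau|\mathcal X|}$.
2. For fixed $t_{i-1}$, the map from $t_i$ to (A.4) has slope at least $1/J$. Thus integration over $t_i$ is bounded by $J$ times Lebesgue integration over the time of $e$. If $e$ is empty, it contributes at most $\tau$.
3. The earlier letters with mark $c$ contribute at most $e^{R\tau}$.

After summing over the finitely many marks, and counting the choices of $e$ within $h^i+e$, what remains is at most $\int(C'_R)^{|h|+1}\bar f(h)\nu(dh)$. Apply (A.3). □

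By (A.1), the integral defining $\Phi$ converges absolutely, since $\int C^{|w|}d\rho<\infty$. If two densities agree $\nu$-almost everywhere, (A.2) shows that their vectors $v_w$ agree $\rho$-almost everywhere. Thus $\Phi$ does not depend on the version. At $p_\theta$ all cutoffs equal one, and (3.3) gives $\Phi(p_\theta)=\Psi^g_\tau(\theta)$ for $\theta\in\Theta_0$. □

## APPENDIX B

### B.1 Proof of Theorem 2

By (A.1) and (A.2), the right side of (5.1) is bounded in absolute value by $\int C^{|\omega|+1}|b|\,d\nu$. It therefore defines a finite signed measure with a density satisfying $|\tilde\varphi_f|\le C^{|\omega|+1}$. These measures depend measurably on $f$, so their densities can be chosen jointly measurable. By (2.1), the centring constant is bounded. This proves the first assertion.

The last statement of Lemma 3 and the Cauchy–Schwarz inequality give

$$\|v_w(p-f)\|_1^2\le C|w|\,\big\|v_w\big((p-f)^2\big)\big\|_1.$$

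Apply Taylor's formula to $I_w$, and then use (A.1) and (A.2):

$$\begin{aligned}\Big|\Phi(p)-\Phi(f)-\int\tilde\varphi_f(p-f)\,d\nu\Big|&\le\int C^{|w|}\|v_w(p-f)\|_1^2\,\rho(dw)\\&\le\int C^{|\omega|+1}(p-f)^2d\nu.\end{aligned}$$

Since $\int\tilde\varphi_f(p-f)d\nu=\int\varphi_fp\,d\nu$, this is the first inequality in (5.2).

Put $\Delta=|\sqrt p-\sqrt f|$. Then $(p-f)^2\le4K^{|\omega|+1}\Delta^2$ and $\Delta^2\le K^{|\omega|+1}$. Hölder's inequality gives

$$\int C^{|\omega|+1}\Delta^2d\nu\le\Big(\int\Delta^2d\nu\Big)^{1-\kappa/2}\Big(\int C^{2(|\omega|+1)/\kappa}\Delta^2d\nu\Big)^{\kappa/2}.$$

The last factor is bounded by (2.1). This completes (5.2).

For (5.3), write $\phi=\tilde\varphi_f-\tilde\varphi_p$. Subtract the two versions of (5.1) and take the supremum over $|b|\le1$. The second-derivative bound and Lemma 3 yield

$$\int|\phi|\,d\nu\le\int C^{|w|}\big\|v_w(|f-p|)\big\|_1d\rho\le\int C^{|\omega|+1}|f-p|\,d\nu\le C\,d_H(f,p).$$

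Hence

$$\int\phi^2p\,d\nu\le\Big(\int|\phi|\,d\nu\Big)^{1/2}\Big(\int|\phi|^3p^2d\nu\Big)^{1/2}\le C\,d_H(f,p)^{1/2}.$$

The centring constants differ by at most $\int|\tilde\varphi_f||f-p|d\nu+\int|\phi|p\,d\nu\le Cd_H(f,p)^{1/4}$. This proves (5.3). □

## APPENDIX C

### C.1 Proof of Theorem 3

Write $p=p_\theta$. Let $\mathbb P'$ be the empirical measure of one half of the sample, and let $\hat p$ be computed from the other half. By Theorem 1,

$$\begin{aligned}&\Phi(\hat p)+\mathbb P'\varphi_{\hat p}-\Psi^g_\tau(\theta)-\mathbb P'\varphi_p\\&\qquad=(\mathbb P'-P_\theta)(\varphi_{\hat p}-\varphi_p)+\big\{\Phi(\hat p)+P_\theta\varphi_{\hat p}-\Phi(p)\big\}.\end{aligned}\tag{C.1}$$

Conditioning on $\hat p$ and using (5.3) and (5.4), the first term has expected absolute value $O(n^{-1/2-\beta/4})$. By (5.2), the second has expected absolute value $O(n^{-\beta(2-\kappa)})$. Choose $\kappa$ with $\beta(2-\kappa)>1/2$, and combine the two halves. This proves the expansion.

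The envelope in Theorem 2 bounds every moment of $\varphi_p(O)$ uniformly. To bound the variance below, switch off $y$-events in the interventional process. Denote the resulting expectation by $\mathbb E^\circ$ and the time of the competing event by $T^d$. Then

$$\Psi^g_\tau(\theta)=\mathbb E^\circ\Big[1-\exp\Big\{-\int_0^{\tau\wedge T^d}D^y(t,H_{t-})_{U(t),U(t)}\,dt\Big\}\Big].$$

The law under $\mathbb E^\circ$ does not involve $D^y$. The derivative with respect to $D^y$ in direction $I$ is therefore at least $\tau e^{-2M\tau}$.

The line segments from $D^y$ towards $MI$ and towards $M^{-1}I$ both stay in $\Theta_0$. Their directions differ by $(M-M^{-1})I$. Along at least one of them, with parameter $b\in[0,1]$ and density $p_b$, the derivative of the estimand at $b=0$ has absolute value at least $1/C$. On the other hand, (2.3), (2.4) and (5.2) give

$$|\Phi(p_b)-\Phi(p)|\le\sigma_\theta\Big(\int\frac{(p_b-p)^2}{p}\,d\nu\Big)^{1/2}+o(b)\le C\sigma_\theta b+o(b).$$

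Thus $\sigma_\theta\ge1/C$.

Finally, (5.3), Markov's inequality and the uniform fourth-moment bound show that $\hat\sigma_n-\sigma_\theta\to0$ in probability, uniformly over $\Theta_n$. The Berry–Esseen theorem gives the uniform normal limit. □

## APPENDIX D

### D.1 Proof of Theorem 4(a)

**Bias.** Fix $s\in(-\eta,0)$ and $t_0\in(0,\eta)$. The entries of $V$ lie in $[0,1]$, so histories with a reading in $(s,0)$ contribute at most $M\eta$ to (3.2). On the other histories, $\alpha_{0-}=\alpha_sS_{s,0}$, where $\|S_{s,0}-I\|\le C\eta$ and $\int\alpha_s\mathbf 1\,d\nu_s=1$.

Under the intervention, the probability of any recorded or hidden jump in $(0,t_0]$ is at most $C\eta$. Hence $\|V(0,h\oplus1)-V(t_0,h\oplus1)\|\le C\eta$. It follows that

$$|\Psi_\eta(\theta)-\Psi^g_\tau(\theta)|\le C\eta.$$

Lemmas 1 and 2 hold on all of $\Theta$, so $\Phi_\eta(p_\theta)=\Psi_\eta(\theta)$.

**Domination.** Now $w$ also contains $(s,t_0)$. Let $\rho_\eta$ be the measure obtained from (6.1) and (3.1). Bound (A.1) is unchanged.

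In the proof of Lemma 3, all coordinates can be treated for fixed $(s,t_0)$ and then averaged, except those of $\Gamma^r(s,s,h)$ and $\Gamma^r(t_0,t_0,h\oplus1)$. In these, the inserted event $e$ is a reading in $(-\eta,\eta)$, and its time has density $1/\eta$. Let $\mathcal W_\eta$ be the set of paths with an event in $(-\eta,\eta)$. The same proof gives, for $f\ge0$,

$$\int R^{|w|}\|v_w(f)\|_1\,d\rho_\eta\le\int C_R^{|\omega|+1}\big(1+\eta^{-1}\mathbb 1_{\mathcal W_\eta}\big)f\,d\nu.\tag{D.1}$$

Integrating over the time of one event in the window also gives

$$\int R^{|\omega|}\mathbb 1_{\mathcal W_\eta}\,d\nu\le C_R\,\eta.\tag{D.2}$$

**Risk.** Repeat the first part of Section B.1 with (D.1) in place of (A.2). The centring constant is bounded by (D.2). The resulting influence function $\varphi_{f,\eta}$ has envelope $C^{|\omega|+1}(1+\eta^{-1}\mathbb 1_{\mathcal W_\eta})$. Thus, for $f,p\in\mathcal D$,

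$$\int\varphi_{f,\eta}^2\,p\,d\nu\le\frac C\eta,\qquad\Big|\Phi_\eta(p)-\Phi_\eta(f)-\int\varphi_{f,\eta}\,p\,d\nu\Big|\le\frac{C_\kappa}\eta\,d_H(f,p)^{2-\kappa}.$$

Conditioning on each preliminary estimate gives

$$\sup_{\theta\in\Theta_n}\mathbb E_\theta|\hat\Psi_{n,\eta}-\Psi^g_\tau(\theta)|=O\big(\eta+(n\eta)^{-1/2}+\eta^{-1}n^{-\beta(2-\kappa)}\big).$$

Take $\eta=n^{-1/3}$ and choose $\kappa$ with $\beta(2-\kappa)\ge2/3$. □

### D.2 Proof of Theorem 4(b)

**Construction.** Let $\theta^0$ have uniform initial distribution and the constant parameters

$$Q=\mathbf 1\mathbf 1^{\mathsf T}-mI,\qquad D^r=\operatorname{diag}(1,\dots,m),\qquad\Pi^1=\operatorname{diag}(\tfrac13,\tfrac23,\dots,\tfrac23)=I-\Pi^0.$$

For $t>0$, let $D^y=\operatorname{diag}(2,1,\dots,1)$, $D^d=3I-D^y$, and $D^x=I$ for the remaining marks. Define

$$G=\tfrac14e_1(e_2-e_1)^{\mathsf T},\quad G_1=-2G,\quad G_0=-\tfrac12G,\quad\Delta_0=-\Delta_1=\tfrac1{12}e_1e_1^{\mathsf T}.$$

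Direct multiplication shows that

$$G\Pi^j+\Delta_j+\Pi^jG_j=0,\qquad j=0,1.\tag{D.3}$$

Obtain $\theta^\eta$ from $\theta^0$ by three changes:

- use the generator $Q+G$ on $(-\eta,0)$;
- use the baseline probabilities $\Pi^j+\eta\Delta_j$;
- use the generator $Q+G_j$ on $(0,\eta)$ when $A(0)=j$.

For $\eta\le\varepsilon$, both parameters belong to $\Theta$.

**Distance between the observed laws.** Consider a path outside $\mathcal W_\eta$ with $A(0)=j$. In (2.2), the matrix that carries it across $(-\eta,\eta)$ changes by

$$\eta\,(G\Pi^j+\Delta_j+\Pi^jG_j)+O(\eta^2)=O(\eta^2).$$

On a path in $\mathcal W_\eta$, telescoping bounds the change of density by $C^{|\omega|+1}\eta$. Thus

$$|p_{\theta^\eta}-p_{\theta^0}|\le C^{|\omega|+1}\big(\eta^2+\eta\,\mathbb 1_{\mathcal W_\eta}\big).$$

By (2.3) and (D.2),

$$d_H(p_{\theta^\eta},p_{\theta^0})^2\le\int\frac{(p_{\theta^\eta}-p_{\theta^0})^2}{p_{\theta^0}}\,d\nu\le C\eta^3.\tag{D.4}$$

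**Distance between the estimands.** Under the intervention, $A(0)=1$, and $U$ is an ordinary Markov chain whose distribution at time $-\eta$ is uniform. After time zero, terminal events occur at total rate three in every state. Under $\theta^0$ the risk vector at time zero is

$$V=\int_0^\tau e^{-3t}e^{tQ}D^y\mathbf 1\,dt.$$

Since $(e_1-e_2)^{\mathsf T}Q=-m(e_1-e_2)^{\mathsf T}$, we have $V_1-V_2=\int_0^\tau e^{-(m+3)t}dt>0$. The intervention removes the matrix $\Pi^1$, so the cancellation (D.3) no longer applies. Instead,

$$\begin{aligned}\Psi^g_\tau(\theta^\eta)-\Psi^g_\tau(\theta^0)&=\frac\eta m\mathbf 1^{\mathsf T}(G+G_1)V+O(\eta^2)\\&=\frac{\eta}{4m}(V_1-V_2)+O(\eta^2).\end{aligned}\tag{D.5}$$

**Conclusion.** Take $\eta=c_1n^{-1/3}$, with $c_1$ so small that (D.4) is at most $1/(4n)$. The total variation distance between the two laws of the sample is then at most $\sqrt n\,d_H\le1/2$.

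We finish with Le Cam's two-point argument. Integrating the triangle inequality against the minimum of the two sample densities shows that the two risks of any estimator sum to at least half the difference in (D.5). That difference is of order $n^{-1/3}$, which proves the claim. □
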